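# Derivatives of Dynamic Affine Maximizer Mechanisms under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated design of dynamic mechanisms tunes the weights and boosts of an affine maximizer by gradient methods, even though the loss on a single reward profile is discontinuous in these parameters. Curry et al. (2024) supported this approach by showing that the expected loss is differentiable almost everywhere when the MDP is finite and the rewards have a density. We remove both restrictions. In finite MDPs, the conclusion holds for every prior, every tie-breaking rule and every integrably bounded loss. On arbitrary state and action spaces, it holds for Lipschitz losses, including revenue. For finite MDPs we also replace the exponential constants of the earlier proof with a polynomial bound on the average gradient, which is tight up to a constant factor. Finally, under a moment condition, we prove that gradients computed through the entropy-regularized program converge almost everywhere to the true gradient.

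## 1 Introduction

In dynamic mechanism design, a designer controls a *Markov decision process (MDP)* on behalf of agents whose rewards are private. Affine maximizers (Roberts 1979) are a convenient class of mechanisms for this problem. They are truthful for all weights and boosts, so the designer can tune these parameters freely for revenue, makespan or another goal.

Curry et al. (2024) formulate this tuning as bilevel optimization and solve it by gradient methods. Their main result (their Theorem 4.1) says that the expected loss is differentiable almost everywhere. It concerns finite MDPs, losses of linear growth, and independent agents whose reward functions have densities and finite means. The proof is carried out for a continuous, compactly supported density, and gives a Lipschitz constant that sums over all pairs of deterministic policies.

The density assumption is restrictive. It fails as soon as an agent gets reward zero whenever it receives no item. Moreover, existence of a derivative does not tell us that the derivative has a reasonable size, or that the regularized gradients used in practice approximate it.

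### Our Contributions

We first show that **no regularity of the prior is needed** (Theorem 4.1). It may be correlated, singular, atomic or unbounded. We then treat **arbitrary state and action spaces** with smoothly parametrized boosts (Theorem 4.2). In that setting a finite mean suffices for expected revenue to be differentiable almost everywhere.

Both results need a different argument from the earlier one, because even a bounded smooth density with all moments can destroy local Lipschitz continuity (Proposition 4.4). We instead bound the change in the loss by a second difference of a random convex function. Second differences commute with expectations.

Next, we give a **tight polynomial bound** on the derivative. For horizon $H$ and losses bounded by one, the average gradient norm over a unit cube of boosts is $O(H|S||A|)$ under every prior (Theorem 4.6).

Finally, we prove **convergence of the regularized gradients** (Theorem 4.7). Curry et al. proved convergence of the regularized values. Our result needs only the moment condition that makes the sampled gradients integrable.

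## 2 Related Work

### Gradient-Based Mechanism Design

Duan et al. (2024) split the revenue of a deterministic affine maximizer into continuous and discontinuous parts, and differentiate a Gaussian smoothing of the latter. Kohring, Pieroth, and Bichler (2023) smooth auction rules in order to compute equilibria. Thoma et al. (2024) place dynamic affine maximizers within contextual bilevel reinforcement learning. They prove differentiability and convergence to stationary points at a fixed positive entropy regularization. These derivative guarantees concern smoothed objectives, whereas ours concern the exact mechanism.

### Derivatives of Probability Functions

Under regularity assumptions on the distribution, derivatives of integrals over parametrized sets are well studied (Uryasev 1994; van Ackooij and Pérez-Aros 2021). The same is true of linear programs with smoothly perturbed objectives (Berthet et al. 2020). Without a density, Feng, Hong, and Nekipelov (2024) obtain generic differentiability of optimal welfare, which corresponds to the continuous part of our loss.

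Two classical results are close to our existence theorems. First, cone-monotone functions are differentiable almost everywhere (Chabrillac and Crouzeix 1987; Borwein, Burke, and Lewis 2004). This offers another route to Theorem 4.1 when the weights are fixed or the rewards are bounded, but in general no suitable cone exists. Second, Mignot (1976) differentiates monotone operators almost everywhere. This offers another route to the special case of revenue, whose discontinuous part is linear in the agents' values.

### Vanishing Regularization and Perturbed MDPs

Weed (2018) bounds the distance between exact and entropy-regularized solutions of a linear program, and we adapt his comparison argument. In semi-discrete optimal transport, entropic quantities are known to concentrate on cell boundaries when the source has a regular density (Altschuler, Niles-Weed, and Stromme 2022; Delalande 2022). In that setting the regularized Hessians converge (see Nenna, Omarov, and Pass 2025). We use the same geometric picture, but for occupancy polytopes and without a density.

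Our quantitative bounds use the threshold idea behind the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987; Beier and Vöcking 2006). Li et al. (2020, Lemma 6) prove a separation bound of this kind for a single perturbed MDP. We combine the idea with a maximal inequality to control an expectation at all scales at once.

## 3 Preliminaries

### Formal Model of Problem Setting

**Environment.** Unless stated otherwise, the state set $S$ and action set $A$ are finite, with $|A|\ge2$ and $d=|S||A|$. The MDP is either episodic with at most $H$ rounds and time encoded in the state, or discounted with $H=1/(1-\gamma)$. We absorb termination and discounting into a substochastic kernel $P$. For an initial distribution $\mu_0$, the occupancy measures form the polytope

$$\mathcal P=\Big\{\nu\in\mathbb R^d_{\ge0}:\ \sum_a\nu(s,a)=\mu_0(s)+\sum_{s',a'}P(s|s',a')\nu(s',a')\ \text{ for all }s\Big\},$$

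and $\|\nu\|_1\le H$ on $\mathcal P$. We identify policies with their occupancy measures. If a loss also depends on actions at unvisited states, one takes policies that are optimal from every state and gives $\mu_0$ full support.

**Prior.** There are $n$ agents with reward profile $r=(r_1,\dots,r_n)\in\mathbb R^{nd}$. A *prior* is any Borel probability distribution of $r$.

### Background on Affine Maximizers

**Definition 3.1.** For weights and boosts $\theta=(w,b)$, let $c=M_r\theta:=\sum_iw_ir_i+b$. The affine maximizer chooses

$$\nu^*(\theta,r)\in\arg\max_{\nu\in\mathcal P}\langle c,\nu\rangle$$

by an arbitrary Borel tie-breaking rule. The maximum is the affine social welfare $\mathsf{asw}(\theta,r)$. The maximum with agent $i$ omitted is $\mathsf{asw}^{(-i)}(\theta,r)$.

Agent $i$'s value is $u_i=\langle r_i,\nu^*\rangle$. For $w>0$, the usual truthful payments give revenue

$$\mathsf{rev}=\sum_iu_i+\sum_i\frac{\mathsf{asw}^{(-i)}-\mathsf{asw}}{w_i}.\tag{1}$$

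When payments play no role, we allow all $w\in\mathbb R^n$.

### Background from Analysis

Differentiable always means Fréchet differentiable, and "almost every" parameter refers to Lebesgue measure. We use three classical theorems.

- **Stepanov** (Federer 1969, 3.1.9). A real function $F$ on an open Euclidean set is differentiable at almost every $x$ at which $|F(y)-F(x)|=O(\|y-x\|)$ as $y\to x$.
- **Alexandrov** (Evans and Gariepy 1992, §6.4). A finite convex function on an open convex set has a second-order Taylor expansion almost everywhere.
- **Hardy–Littlewood.** For a finite measure $m$ on $\mathbb R$, the set of $x$ with $\sup_{h>0}m([x-h,x+h])/(2h)>t$ has length at most $2m(\mathbb R)/t$.

## 4 Derivatives of the Bilevel Objective

The designer minimizes an expected loss, subject to the policy maximizing affine social welfare. The difficult part of the objective is

$$G(\theta)=\mathbb E_r\big[g(\nu^*(\theta,r),r)\big],$$

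where $g$ is Borel and $|g(\nu,r)|\le\bar g(r)$. We write $\Gamma=\mathbb E\,\bar g(r)$.

### Existence of Derivatives

**Theorem 4.1.** *Fix any prior and tie-breaking rule, and suppose $\Gamma<\infty$. Then $G$ is differentiable at almost every $(w,b)$. Moreover, for every fixed $w$, the function $G(w,\cdot)$ is differentiable at almost every $b$.*

*Proof Idea.* The policy changes only when $\theta$ meets one of finitely many random hyperplanes. The sum of the distances to these hyperplanes is convex, and its second difference detects any hyperplane nearby. We apply Alexandrov's theorem to a weighted expectation of this sum and finish with Stepanov's theorem. Appendix A gives the details. ∎

Curry et al. consider losses $\mathsf{asw}+g$ with $g=O(\|r\|_\infty)$ and $\mathbb E\|r\|_\infty<\infty$. There $\mathbb E\,\mathsf{asw}$ is finite and convex, so Theorem 4.1 contains their theorem.

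For the next result, let $S$ and $A$ be arbitrary measurable spaces and let each $r_i$ be a bounded function. Let the boosts $b_\beta(s,a)$ be $C^2$ in a finite-dimensional parameter $\beta$. On bounded sets of $\beta$, we require $b_\beta$ and its first two derivatives to be bounded uniformly in $(s,a)$. Smooth neural networks on bounded features qualify.

With $\theta=(w,\beta)$, a policy $\pi$ has affine welfare $\mathsf{asw}^\pi=\int(\sum_iw_ir_i+b_\beta)\,d\nu_\pi$, where $\nu_\pi$ has mass at most $H$. We assume that optimal policies exist and that the quantities under expectations are measurable. For the selected optimal policy $\pi^*$, put

$$z(\theta,r)=\Big(u_1,\dots,u_n,\ \int\nabla_\beta b_\beta\,d\nu_{\pi^*}\Big).$$

**Theorem 4.2.** *In this general model, let $\mathcal L(\theta,\cdot)$ be integrable for each $\theta$ in an open set $U$. Suppose every point of $U$ has a neighborhood on which*

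$$|\mathcal L(\theta',r)-\mathcal L(\theta,r)|\le K(r)\|z(\theta',r)-z(\theta,r)\|_\infty+K'(r)\|\theta'-\theta\|_1,$$

*where $K,K'\ge0$ and $\mathbb E[K(r)(1+\|r\|_\infty)+K'(r)]<\infty$. Then $\mathbb E\,\mathcal L$ is differentiable almost everywhere on $U$.*

The proof is also in Appendix A.

**Corollary 4.3.** *In the general model, suppose $\mathbb E\|r\|_\infty<\infty$. Then expected revenue is differentiable almost everywhere on $\{w>0\}$. The same holds for the expectation of any Lipschitz function of $(u_1,\dots,u_n)$, such as $\min_iu_i$.*

*Proof.* The $u_i$ are coordinates of $z$. The second sum in (1) is locally Lipschitz in $\theta$ with constant $O(1+\|r\|_\infty)$. ∎

The exceptional set cannot be removed, and the Lipschitz condition cannot be relaxed to a Hölder condition.

**Proposition 4.4.**

(a) *Let $Z\subset(0,1)$ be any nonempty null set. With one agent, one round and actions $\{0,1\}$, there is a bounded $C^\infty$ density with all exponential moments for which expected revenue is nondifferentiable whenever $(b(0)-b(1))/w\in Z$. If $Z$ is dense, expected revenue is not Lipschitz near any parameter for which this ratio lies in $(0,1)$.*

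(b) *Theorem 4.2 is false if Lipschitz dependence on $z$ is replaced by Hölder dependence of any order below one.*

In the other direction, the setting of the earlier proof allows a stronger conclusion when the loss is continuous in the rewards. From here on the MDP is finite again.

**Proposition 4.5.** *If $r$ has a continuous, compactly supported density and each $g(\nu,\cdot)$ is continuous, then $G$ is continuously differentiable on all of $\{w>0\}$.*

Both propositions are proved in Appendix B.

### Size of Derivatives

Under an arbitrary prior $G$ can jump, so it has no Lipschitz constant. Nevertheless, it obeys polynomial bounds at most parameters.

**Theorem 4.6.** *Fix $w>0$, any prior, and a loss with $\Gamma<\infty$. In (a) and (b), let $b$ have independent coordinates with densities at most $\phi$.*

(a) *We have $\mathbb E_b\|\nabla_bG(w,b)\|_1\le12Hd\phi\Gamma$.*

(b) *With probability at least $1-\delta$ over $b$, simultaneously for all $b'$,*

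$$|G(w,b')-G(w,b)|\le\frac{24Hd\phi\Gamma\,(1+2\ln(2d))}{\delta}\,\|b'-b\|_\infty .$$

*If $\|r\|_\infty\le\bar r$ almost surely, the bound extends to all $(w',b')$ with the distance $\|b'-b\|_\infty+\bar r\|w'-w\|_1$.*

(c) *Suppose $|g|\le\Gamma$, and each coordinate of $r_1$ has conditional density at most $\phi$ given all other reward coordinates. Then $G(w,\cdot)$ is globally Lipschitz for $\|\cdot\|_\infty$, with constant $12Hd\phi\Gamma/w_1$.*

(d) *Let $H\ge2$ be an integer, $|A|$ even, $|S|\ge33H^2$ and $\lambda\ge4Hd$. There is an instance with $|g|\le1$ and rewards in $[0,1]$ such that, for $b$ uniform on $[0,1]^d$,*

$$\Pr\big(\|\nabla_bG\|_1\ge\lambda\big)\ge\frac{Hd}{1056\,\lambda}.$$

By (d), part (a) is tight up to a constant and part (b) is tight up to the logarithm. Part (c) is the direct counterpart of the earlier Lipschitz bound, which sums over as many as $|A|^{2|S|}$ pairs of policies.

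*Proof Idea.* An action is optimal when its boost exceeds a threshold that does not depend on that boost. This reduces the problem to $d$ one-dimensional measures, to which we apply the maximal inequality. See Appendix C. ∎

### Estimating the Derivatives

**Zeroth-order methods.** Let $\xi$ be standard Gaussian. Wherever $G$ is differentiable,

$$h^{-1}\,\mathbb E_\xi\big[(G(\theta+h\xi)-G(\theta))\,\xi\big]\to\nabla G(\theta)\qquad(h\downarrow0).$$

Indeed, $G$ is bounded, so $|G(\theta+\eta)-G(\theta)|\le C_\theta\|\eta\|$ for all $\eta$, and dominated convergence applies. By Theorem 4.1, Gaussian smoothing is therefore consistent almost everywhere under every prior.

**Regularized linear program.** Regularizing the inner problem is not a convolution of $G$, so it needs a separate argument. For a regularizer $\Omega$, let

$$N(c)=\arg\max_{\nu\in\mathcal P}\ \langle c,\nu\rangle+\Omega(\nu).$$

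The solution at strength $\alpha>0$ is $\nu_\alpha=N(c/\alpha)$. Call $\Omega$ *admissible* if it is strictly concave and $\frac34$-Hölder on $\mathcal P$, and $N$ has a globally Lipschitz Jacobian $DN$. Lemma D.1 shows that the occupancy entropy of Curry et al. and the policy entropy of Thoma et al. are both admissible.

We consider losses $g(\nu,r)=\max_{j\le J}\langle q_j(r),\nu\rangle$ with Borel coefficients $q=(q_1,\dots,q_J)$. Differentiating through the regularized program gives a sampled gradient with mean

$$D_\alpha(\theta)=\mathbb E\big[\alpha^{-1}M_r^\top DN(c/\alpha)^\top q_{j^*}(r)\big],$$

where $j^*$ is the first maximizing index at $\nu_\alpha$. For $J=1$, this is the gradient of the expected regularized loss.

**Theorem 4.7 (Convergence of regularized gradients).** *Let $\Omega$ be admissible. For every prior with $\mathbb E[(1+\|q(r)\|_\infty)(1+\|r\|_\infty)]<\infty$,*

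$$\lim_{\alpha\downarrow0}D_\alpha(\theta)=\nabla G(\theta)\quad\text{for almost every }\theta .$$

*Proof Idea.* At almost every parameter, only ties along edges of $\mathcal P$ contribute. Near such a tie, the rescaled prior becomes uniform in the normal direction, while the regularized solution moves from one end of the edge to the other. Its derivative then integrates to the jump in the loss. The full proof is in Appendix D. ∎

**Corollary 4.8.** *Suppose $\mathbb E\|r\|_\infty^2<\infty$. Estimate the gradient of (1) by differentiating $\sum_iu_i$ through the regularized program, and differentiating the remaining terms with their regularized policies held fixed. As $\alpha\downarrow0$, the mean estimate converges to $\nabla\mathbb E\,\mathsf{rev}$ almost everywhere on $\{w>0\}$.*

*Proof.* For the first sum, apply Theorem 4.7 with $J=1$ and $q_1=\sum_ir_i$. For each $r$, ties occur on finitely many hyperplanes of parameters. By Fubini's theorem, at almost every $\theta$ all $n+1$ inner problems therefore have unique solutions almost surely. At such $\theta$ we have $\nu_\alpha\to\nu^*$ almost surely. Dominated convergence gives $\mathbb E\langle c,\nu_\alpha\rangle\to\mathbb E\,\mathsf{asw}$ and $\mathbb E M_r^\top\nu_\alpha\to\mathbb E M_r^\top\nu^*=\nabla\mathbb E\,\mathsf{asw}$. The same holds for each $\mathsf{asw}^{(-i)}$, and the quotient rule finishes the proof. ∎

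## 5 Environments

Curry et al. run experiments on sequential sales, task scheduling and a gridworld. In these, an agent's reward is zero unless it receives an item, is assigned a task, or sees its goal visited. None of the three priors has a density on $\mathbb R^{nd}$, so the earlier theorem does not formally apply to them.

All three priors are bounded. The objectives are revenue and makespan, and the latter is treated there as a maximum of linear functions of the occupancy measure. Theorems 4.1 and 4.7 and Corollary 4.8 therefore cover all three environments.

## 6 Conclusion

The expected loss of a dynamic affine maximizer is differentiable almost everywhere without any regularity of the prior. For revenue, this holds on arbitrary state and action spaces. In finite MDPs, the derivative typically has polynomial size, and both standard gradient estimators converge to it in expectation.

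These results do not show that gradient descent finds good mechanisms under every prior. With finite support, for example, $G$ is piecewise constant and its derivative misses the jumps. We also leave open whether the logarithm in Theorem 4.6(b) is necessary, and whether the moment condition in Theorem 4.7 can be weakened.

## A Proofs of Theorems 4.1 and 4.2

Let $\mathbf 1_j$ be the $j$th coordinate vector. For a convex function $W$ on an open convex set and small $\rho>0$, define

$$\Delta_\rho W(\theta)=\sum_j\big[W(\theta+2\rho\mathbf 1_j)+W(\theta-2\rho\mathbf 1_j)-2W(\theta)\big].$$

Every summand is nonnegative.

**Lemma A.1.**

(i) *If every $W_r$ is convex and $W_r(\theta)$ is integrable for each $\theta$, then $\mathbb E\,\Delta_\rho W_r(\theta)=O(\rho^2)$ at almost every $\theta$.*

(ii) *If $\|\theta'-\theta\|_1\le\rho$, $z\in\partial W(\theta)$ and $z'\in\partial W(\theta')$, then $\rho\|z'-z\|_\infty\le\Delta_\rho W(\theta)$.*

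*Proof.* For (i), we have $\mathbb E\,\Delta_\rho W_r=\Delta_\rho\mathbb E W_r$. Apply Alexandrov's theorem to $\mathbb EW_r$.

For (ii), subtract an affine function so that $W(\theta)=0$ and $z=0$. Then $W\ge0$. Choose a signed coordinate vector $y$ with $\langle z',y\rangle=\|z'\|_\infty$. The point $\theta'+\rho y$ lies in the convex hull of the points $\theta\pm2\rho\mathbf 1_j$. Hence

$$\rho\|z'\|_\infty\le W(\theta'+\rho y)-W(\theta')\le\max_{j,\pm}W(\theta\pm2\rho\mathbf 1_j)\le\Delta_\rho W(\theta).\qquad∎$$

### Finite MDPs

Let $\mathcal E$ contain exactly one Euclidean unit vector from each line spanned by a difference of two distinct vertices of $\mathcal P$. For $e\in\mathcal E$, put

$$a_e(r)=M_r^\top e=(\langle e,r_1\rangle,\dots,\langle e,r_n\rangle,e)\ne0,\qquad \ell_e(\theta,r)=\langle a_e(r),\theta\rangle=\langle e,c\rangle.$$

If no $\ell_e(\cdot,r)$ vanishes on a closed segment, the vertices are strictly ranked in the same order all along it. Therefore

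$$\nu^*(\theta,r)\ne\nu^*(\theta',r)\ \Longrightarrow\ \text{some }\ell_e(\cdot,r)\text{ has a zero on }[\theta,\theta'].\tag{2}$$

Define the convex function

$$W_r(\theta)=\bar g(r)\sum_{e\in\mathcal E}\frac{|\ell_e(\theta,r)|}{\|a_e(r)\|_\infty}.$$

It is integrable, because $0\le W_r(\theta)\le\bar g(r)|\mathcal E|\,\|\theta\|_1$.

Let $\rho=\|\theta'-\theta\|_1$, and suppose the policies at $\theta$ and $\theta'$ differ. By (2), for some $e$ the number $y=\ell_e(\theta,r)/\|a_e(r)\|_\infty$ satisfies $|y|\le\rho$. Taking a coordinate in which $a_e(r)$ has largest absolute value gives

$$\Delta_\rho W_r(\theta)\ge\bar g(r)\big(|y+2\rho|+|y-2\rho|-2|y|\big)\ge2\rho\,\bar g(r).$$

So, whether or not the policies differ, the loss changes by at most $\Delta_\rho W_r(\theta)/\rho$. By Lemma A.1(i), at almost every $\theta$,

$$|G(\theta')-G(\theta)|\le\rho^{-1}\,\mathbb E\,\Delta_\rho W_r(\theta)=O(\rho).$$

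Stepanov's theorem proves the first claim.

For fixed $w$, run the same argument in the variable $b$ with

$$W_r(b)=\bar g(r)\sum_e\frac{|\ell_e((w,b),r)|-|\ell_e((w,0),r)|}{\|e\|_\infty}.$$

This function is convex, and its absolute value is at most $\bar g(r)|\mathcal E|\,\|b\|_1$. ∎

### General MDPs

Work in a bounded open box on which the hypothesis holds. Countably many such boxes cover $U$. On the box, the Hessian of $\theta\mapsto\mathsf{asw}^\pi(\theta,r)$ has norm at most a constant $C$ that is independent of $\pi$ and $r$. Hence

$$W_r(\theta)=K(r)\big(\mathsf{asw}(\theta,r)+\tfrac C2\|\theta\|_2^2\big)$$

is a supremum of convex functions. It is integrable, and $K(r)(z(\theta,r)+C\theta)$ is a subgradient at $\theta$. With $\rho=\|\theta'-\theta\|_1$, Lemma A.1(ii) gives

$$|\mathcal L(\theta',r)-\mathcal L(\theta,r)|\le\rho^{-1}\Delta_\rho W_r(\theta)+\big(CK(r)+K'(r)\big)\rho .$$

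Take expectations, then apply Lemma A.1(i) and Stepanov's theorem. ∎

## B Proofs of Propositions 4.4 and 4.5

**Proposition 4.4(a).** Put $x=r(1)-r(0)$, $y=r(0)$ and $p=(b(0)-b(1))/w$. For $p>0$, the mechanism posts the price $p$ for action 1. Its expected revenue is $p\Pr(x>p)$.

Choose open intervals in $(0,1)$ of finite total length that cover each point of $Z$ infinitely often. After discarding finitely many, split them into consecutive finite blocks so that block $j$ has total length at most $e^{-j^2}$. Choose a smooth $\varphi_j:\mathbb R\to[0,1]$, supported in $(-1,2)$, that equals one on block $j$ and has integral at most $2e^{-j^2}$.

Let $\psi$ be a smooth probability density supported in $(0,1)$. Give $(x,y)$ a density proportional to $\sum_j\varphi_j(x)\psi(y-j)$. This density is bounded and smooth, and it has all exponential moments.

The marginal density of $x$ is proportional to $\sum_j\varphi_j$. Given $p\in Z$ and any constant, this sum exceeds the constant on some neighborhood of $p$. So $p\Pr(x>p)$ has derivative $-\infty$ at every $p\in Z$, and both claims follow. ∎

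**Proposition 4.4(b).** Take one round, $A=[0,1]$, one agent with the fixed reward $r(a)=-a^2/2$, and $b_\beta(a)=\beta a$. For $0<\beta<w$, the chosen action is $a=\beta/w$, and $a$ is the last coordinate of $z$. Let the loss be the Takagi function of $a$. That function is Hölder of every order below one and nowhere differentiable. The expected loss is thus nowhere differentiable on $\{0<\beta<w\}$. ∎

**Proposition 4.5.** For a vertex $v$, let $C_v$ be the cone of vectors $c$ for which $v$ is optimal. Define

$$T_vh(\theta)=\int h(r)\,\mathbb 1\{M_r\theta\in C_v\}\,dr .$$

Let $f$ be the density. Ties have probability zero, so $G=\sum_vT_vh_v$, where $h_v=g(v,\cdot)f$ is continuous and compactly supported.

Suppose first that $h$ is smooth and compactly supported. Substituting $r_1=(c-b-\sum_{i\ge2}w_ir_i)/w_1$ makes the domain of integration independent of $\theta$. Hence $T_vh$ is smooth.

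Now fix a ball of reward profiles and a compact box in $\{w>0\}$. For $\theta,\theta'$ in the box, the two indicators differ only on the slabs $|\ell_e(\theta,r)|\le C\|\theta'-\theta\|$. Since $\|\nabla_r\ell_e\|_2\ge w_1$, these slabs have volume $O(\|\theta'-\theta\|)$ within the ball. So for $h$ supported in the ball, $T_vh$ has Lipschitz constant $O(\|h\|_\infty)$ on the box.

Approximate $h_v$ uniformly by smooth functions supported in one ball. Their images under $T_v$ converge uniformly, and the gradients of these images are locally uniformly Cauchy. Thus $T_vh_v$ is $C^1$. ∎

## C Proof of Theorem 4.6

### Upper bounds

Let $V$ be the optimal value function for the reward $c$. For $j=(s,a)$, let $V^{-j}$ be the optimal value function when $a$ is forbidden at $s$. Put

$$\tau_j(c)=V^{-j}(s)-\sum_{s'}P(s'|s,a)V^{-j}(s').$$

This threshold does not depend on $c_j$. Value functions are $H$-Lipschitz for $\|\cdot\|_\infty$, so $c_j-\tau_j(c)$ is $3H$-Lipschitz.

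If $c_j<\tau_j$, then $V^{-j}$ solves the full Bellman equation, and $a$ is not greedy at $s$. If $c_j>\tau_j$, then $a$ is the only greedy action at $s$. Otherwise some greedy policy would avoid $j$, which gives $V=V^{-j}$ and hence $c_j\le\tau_j$.

Optimal occupancy measures are supported on greedy pairs. So if $|c_j-\tau_j(c)|>3H\rho$ for all $j$, the optimum is unique and constant within distance $\rho$ of $c$. For $\|b'-b\|_\infty\le\rho$, it follows that

$$|G(w,b')-G(w,b)|\le U_\rho(b):=2\sum_j\mathbb E_r\big[\bar g(r)\,\mathbb 1\{|c_j-\tau_j(c)|\le3H\rho\}\big].\tag{3}$$

For bounded rewards, the same bound covers every $(w',b')$ with $\|b'-b\|_\infty+\bar r\|w'-w\|_1\le\rho$.

**(a)** Integrating the $j$th term first over $b_j$ gives $\mathbb E_bU_\rho\le12Hd\phi\Gamma\rho$. By Theorem 4.1, the gradient exists almost surely. Where it exists, $\|\nabla_bG\|_1\le\liminf_k kU_{1/k}$. Fatou's lemma gives the claim.

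**(b)** Let $m_j$ be the distribution of $\tau_j(c)-\sum_iw_ir_i(j)$, weighted by $\bar g(r)$. This measure has mass $\Gamma$ and does not depend on $b_j$. Put

$$Y_j=\sup_{h>0}\frac{m_j([b_j-h,b_j+h])}{2h}.$$

Then $U_\rho\le12H\rho\sum_jY_j$ for all $\rho$. Conditioning on the other boosts and applying the Hardy–Littlewood inequality gives $\Pr(Y_j>t)\le\kappa/t$, where $\kappa=2\phi\Gamma$.

We sum these bounds with the truncation of Stein and Weiss (1969). If $\sum_jY_j>t$, then either some $Y_j>t$, or

$$\sum_j\big(\min(Y_j,t)-t/(2d)\big)_+>t/2 .$$

Each summand has mean at most $\int_{t/(2d)}^t\kappa\,ds/s=\kappa\ln(2d)$. By Markov's inequality,

$$\Pr\Big(\sum_jY_j>t\Big)\le\frac{d\kappa\,(1+2\ln(2d))}{t}.$$

Choose $t$ so that the right side equals $\delta$.

**(c)** Take $\bar g\equiv\Gamma$ and condition on all reward coordinates except $r_1(j)$. The $j$th event in (3) then has probability at most $6H\rho\phi/w_1$.

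### Lower bound

Write $|A|=2k$ and $m=|S|-32H(H-1)$, so that $2km\le d\le66km$. The process starts uniformly in one of $m$ states. At each of them, $k$ actions enter a left corridor and $k$ actions enter a right corridor. Each corridor has $H-1$ layers of $16H$ states. Every move goes to a uniform state of the next layer in the chosen corridor.

Let $u$ be the indicator vector of the state-action pairs in the left corridor, and put $\varepsilon=2/\lambda\le1/(4kmH)$. There is one agent, with $w=1$ and $r=tu$ for $t$ uniform on $[0,\varepsilon]$. The loss is the product over start states of

$$\Pr(\text{left}\mid s)-\Pr(\text{right}\mid s).$$

Apart from ties, start state $s$ chooses left exactly when $X_s+B+(H-1)t>0$. Here $X_s$ is the best left boost minus the best right boost at $s$, and

$$B=\frac1{16H}\Big(\sum_{s'\text{ left}}\max_ab(s',a)-\sum_{s'\text{ right}}\max_ab(s',a)\Big).$$

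The variables $X_s$ and $B$ are mutually independent.

A maximum of $2k$ uniform variables has variance at most $(2k)^{-2}$. So $\mathbb EB=0$ and $\operatorname{Var}B\le1/(32k^2)$. By Chebyshev's inequality, $|B|\le1/(4k)$ with probability at least $1/2$. Condition on such a value of $B$.

The density of $X_s$ is at most $k$. For $|x|\le1/(2k)$, it equals

$$\int_0^{1-|x|}k^2y^{k-1}(y+|x|)^{k-1}\,dy\ \ge\ \frac{k^2}{2k-1}\Big(1-\frac1{2k}\Big)^{2k-1}\ \ge\ \frac k6 .$$

As $t$ runs from $0$ to $\varepsilon$, each start state therefore switches independently with a probability $p$ satisfying $k(H-1)\varepsilon/6\le p\le1/(4m)$. Exactly one state switches with probability $mp(1-p)^{m-1}\ge\frac34mp\ge mkH\varepsilon/16$. Without the conditioning, this event has probability at least $mkH\varepsilon/32\ge Hd/(1056\lambda)$.

Let $\Lambda_b(t)$ be the loss at $c=b+tu$, which is a step function of $t$. Then

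$$G(b+hu)=\varepsilon^{-1}\int_h^{h+\varepsilon}\Lambda_b(t)\,dt .$$

Hence $\langle\nabla_bG,u\rangle=(\Lambda_b(\varepsilon)-\Lambda_b(0))/\varepsilon$ for almost every $b$. When exactly one state switches, this has absolute value $2/\varepsilon=\lambda$. Since $\|u\|_\infty=1$, part (d) follows. ∎

## D Proof of Theorem 4.7

### The regularized solution map

**Lemma D.1.** *The occupancy entropy $-\sum\nu(s,a)\log\nu(s,a)$ and the policy entropy $-\sum\nu(s,a)\log\big(\nu(s,a)/\sum_{a'}\nu(s,a')\big)$ are admissible.*

*Proof.* Both are $\frac34$-Hölder, because $x\log x$ is so on bounded intervals.

*Occupancy entropy.* Strict concavity is clear. Discard the coordinates that vanish on all of $\mathcal P$, and let $L$ be the direction space of $\mathcal P$. The entropy has infinite slope at zero, so $\nu=N(c)$ is strictly positive and $c-\log\nu-\mathbf 1\in L^\perp$.

By the implicit function theorem, $N$ is smooth and $DN(c)x=\operatorname{diag}(\nu)(x-z)$. Here $z$ is the projection of $x$ onto $L^\perp$ in the $\nu$-weighted inner product. Thus $DN(c)$ is symmetric, and

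$$\langle x,DN(c)x\rangle=\min_{z\in L^\perp}\sum_j\nu_j(x_j-z_j)^2\le H\|x\|_2^2 .$$

In particular, $N$ is Lipschitz.

Stewart (1989) proved that the weighted projections onto a fixed subspace are bounded uniformly over all positive diagonal weights. So the minimizer satisfies $\|x-z\|_2\le C\|x\|_2$ for all $\nu$. Inserting the minimizer for $\nu$ into the problem for $\nu'$, and conversely, shows that the two minima differ by at most $C^2\|x\|_2^2\|\nu-\nu'\|_\infty$. Hence $DN$ is Lipschitz.

*Policy entropy.* Concavity is the log-sum inequality. Equality for $\nu$ and $\nu'$ forces $\nu(s,\cdot)$ and $\nu'(s,\cdot)$ to be proportional at every state. One policy then generates both, so $\nu=\nu'$.

The maximizer is the occupancy measure of $\pi(\cdot|s)=\operatorname{softmax}Q(s,\cdot)$ (see Thoma et al. 2024, §3.1). Here $Q$ solves the soft Bellman equation

$$Q(s,a)=c(s,a)+\sum_{s'}P(s'|s,a)\log\sum_{a'}e^{Q(s',a')}.$$

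Implicit differentiation gives $D_cQ=(I-P_\pi)^{-1}$, where $P_\pi$ is the transition matrix on state-action pairs. This inverse, the softmax Jacobian and the occupancy measure are smooth functions of $\pi$ near the compact convex set of all policies. So $\pi$ is Lipschitz in $c$, and $DN(c)$ is a Lipschitz function of $\pi$. ∎

Put $\operatorname{gap}(c)=\min_{e\in\mathcal E}|\langle e,c\rangle|$. Call $c$ *$e$-simple* if $e$ is the only element of $\mathcal E$ orthogonal to $c$. The optimal face of such a $c$ is a segment $[v^-,v^+]$ with $v^+-v^-\in\mathbb R_{\ge0}\,e$, possibly a single point. Define

$$\zeta(x)=\arg\max_{\nu\in[v^-,v^+]}\ x\langle e,\nu\rangle+\Omega(\nu).$$

Since $\Omega$ is bounded, $\zeta(x)\to v^\pm$ as $x\to\pm\infty$.

**Lemma D.2.** *Let $\Omega$ be admissible.*

(i) *There is a constant $C$ with $\|DN(c)\|\le C(1+\operatorname{gap}(c))^{-2}$ for all $c$.*

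(ii) *If $c$ is $e$-simple, then $\zeta$ is $C^1$. Whenever $c_k\to c$, $h_k\downarrow0$ and $\langle e,c_k\rangle/h_k\to x$,*

$$N(c_k/h_k)\to\zeta(x),\qquad DN(c_k/h_k)\to\zeta'(x)e^\top.$$

*Proof.* (i) Suppose $\delta=\operatorname{gap}(c)>0$, and let $v$ be the optimal vertex. Write $N(c)=(1-p)v+pu$, with $u$ in the convex hull of the other vertices. Let $\kappa$ be the least distance between two vertices. Optimality gives

$$\kappa\delta p\le\Omega(N(c))-\Omega(v)\le Cp^{3/4}.$$

Hence $\|N(c)-v\|=O(\delta^{-4})$.

For a unit vector $y$ and $t>0$, the Lipschitz continuity of $DN$ gives

$$\|DN(c)y\|\le t^{-1}\|N(c+ty)-N(c)\|+Ct .$$

Taking $t=1$ bounds $DN$ everywhere. If $\delta\ge2$, take $t=\delta^{-2}$. Then $c+ty$ has the same optimal vertex as $c$ and gap at least $\delta/2$, so the right side is $O(\delta^{-2})$.

(ii) Write $\nu_k=N(c_k/h_k)=(1-p_k)f_k+p_ku_k$. Here $f_k\in[v^-,v^+]$ and $u_k$ lies in the hull of the remaining vertices, with $p_k=0$ if there are none. For large $k$, we have $\langle c_k,u_k-f_k\rangle\le-\kappa'$ for a fixed $\kappa'>0$. Comparing $\nu_k$ with any $f\in[v^-,v^+]$ gives

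$$\frac{\langle e,c_k\rangle}{h_k}\langle e,f-f_k\rangle+\Omega(f)\le\Omega(\nu_k)-\frac{\kappa'p_k}{h_k}.$$

The choice $f=f_k$ shows that $p_k\to0$. The inequality then shows that every limit point of $\nu_k$ solves the problem defining $\zeta(x)$. So $\nu_k\to\zeta(x)$.

Applying this to $c_k+h_ky$ gives $N(c_k/h_k+y)\to\zeta(x+\langle e,y\rangle)$ for every $y$. These functions of $y$ have uniformly bounded and uniformly Lipschitz Jacobians. By the Arzelà–Ascoli theorem, the limit is $C^1$ and the Jacobians converge. Evaluate at $y=0$. ∎

### Slices of an arbitrary measure

**Lemma D.3.** *Let $\sigma$ be a finite Borel measure on a Euclidean space $Y$, and let $X:Y\to\mathbb R$ be linear. There is a Borel family of finite measures $\sigma_t$ such that, for Lebesgue-almost every $t$, the measure $\sigma_t$ is concentrated on $\{X=t\}$ and has the following property.*

*Let $h_k\downarrow0$, and let $F_k$ be Borel functions with*

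$$|F_k(y)|\le C\big(1+|X(y)-t|/h_k\big)^{-2}.$$

*Let $F$ be measurable. Suppose that for $(dx\otimes\sigma_t)$-almost every $(x,y)$, we have $F_k(y_k)\to F(x,y)$ whenever $y_k\to y$ and $(X(y_k)-t)/h_k\to x$. Then*

$$h_k^{-1}\int F_k\,d\sigma\ \to\ \iint F(x,y)\,dx\,d\sigma_t(y).$$

*Proof.* Let $p$ be the density of the absolutely continuous part of the image of $\sigma$ under $X$. Put $\sigma_t=p(t)\,\sigma(\cdot\mid X=t)$, using a regular conditional distribution.

For bounded Borel $\varphi$, the function $t\mapsto\int_{\{X\le t\}}\varphi\,d\sigma$ has bounded variation. By Lebesgue's differentiation theorem, its derivative is $\int\varphi\,d\sigma_t$ almost everywhere. Fix a $t$ at which this holds for $\varphi=1$ and for all $\varphi$ in a countable, uniformly dense subset of $C_c(Y)$.

Let $\sigma^k$ be the image of $\sigma/h_k$ under the map $y\mapsto((X(y)-t)/h_k,\,y)$. For each of these $\varphi$ and each bounded interval $I=(x,x']$,

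$$\int_{I\times Y}\varphi(y)\,d\sigma^k\to|I|\int\varphi\,d\sigma_t .$$

So on each set $(-R,R]\times Y$, the measures $\sigma^k$ converge vaguely to $dx\otimes\sigma_t$, and their total masses converge. They therefore converge weakly.

If $\sigma_t\neq0$, normalize these restrictions and use Skorokhod's representation to realize the convergence almost surely. Bounded convergence then gives the claim on $(-R,R]\times Y$, and also shows that $|F(x,y)|\le C(1+|x|)^{-2}$ almost everywhere. If $\sigma_t=0$, the restricted integrals tend to zero because the masses do.

Finally, differentiability for $\varphi=1$ and finiteness of $\sigma$ give $\sigma(|X-t|\le h)\le C_th$ for all $h>0$. The contribution of $|x|\ge R$ is thus at most

$$\sum_{i\ge0}C(2^iR)^{-2}\,C_t2^{i+1}R=O(1/R),$$

uniformly in $k$. Let $R\to\infty$. ∎

### Convergence of the gradients

Put $y=(r,q)$ and $\omega(y)=(1+\|q\|_\infty)(1+\|r\|_\infty)$. Regard $g(\nu,y)=\max_j\langle q_j,\nu\rangle$ as a continuous function of $(\nu,y)$. Let $\sigma$ be the law of $(r,q(r))$ weighted by $\omega$. It is finite by assumption.

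**Step 1: regular parameters.** Fix $w$. For each $e\in\mathcal E$, apply Lemma D.3 with $X_e(y)=\langle e,\sum_iw_ir_i\rangle$ and $t=-\langle e,b\rangle$, so that $X_e-t=\ell_e$. Denote the slice by $\sigma_{e,\theta}$. Call $\theta$ *regular* if, for every $e$, the lemma holds at this $t$ and $M_r\theta$ is $e$-simple for $\sigma_{e,\theta}$-almost every $y$.

We claim that $(w,b)$ is regular for almost every $b$. The first requirement excludes only a null set. For the second, fix $t$ and $e'\ne e$, and let $b$ range over the hyperplane $\langle e,b\rangle=-t$. The slice is the same for all such $b$, and the distribution of $X_{e'}$ under it has at most countably many atoms. So the slice charges $\{\ell_{e'}=0\}$ for at most countably many values of $\langle e',b\rangle$. Since $e'$ is not parallel to $e$, these $b$ form a null subset of the hyperplane. Fubini's theorem proves the claim.

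Fix a regular $\theta$. For bounded continuous $\chi$, define

$$I_\theta(\chi)=\sum_{e\in\mathcal E}\int\chi(r)\,\frac{g(v^+,y)-g(v^-,y)}{\omega(y)}\,a_e(r)\,d\sigma_{e,\theta}(y),$$

where $[v^-,v^+]$ is the optimal face of $M_r\theta$. The integrands are bounded.

Partition the values of $y$ into sets $Z_e$, according to the first $e$ that minimizes $|\ell_e(\theta,r)|$. On $Z_e$ we have $\operatorname{gap}(c)=|\ell_e|$. Every $y$ for which $M_r\theta$ is $e$-simple lies in the interior of $Z_e$.

**Step 2: the regularized gradient tends to $I_\theta(1)$.** Let $h_k\downarrow0$. We apply Lemma D.3 to each coordinate of

$$F_k(y)=\mathbb 1_{Z_e}(y)\,\omega(y)^{-1}M_r^\top DN(M_r\theta/h_k)^\top q_{j^*}.$$

Lemma D.2(i) supplies the required bound.

Fix $y$ for which $M_r\theta$ is $e$-simple. The function $x\mapsto g(\zeta(x),y)$ is locally Lipschitz, so it is differentiable at almost every $x$. At such an $x$, its derivative equals $\langle q_j,\zeta'(x)\rangle$ for *every* maximizing index $j$. This is because $g(\zeta(\cdot),y)-\langle q_j,\zeta(\cdot)\rangle$ has a minimum at $x$.

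Along a sequence $y_k$ as in Lemma D.3, any index that occurs infinitely often as $j^*$ is maximizing at $\zeta(x)$. By Lemma D.2(ii),

$$F_k(y_k)\to\frac{a_e(r)}{\omega(y)}\,\frac d{dx}g(\zeta(x),y).$$

The derivative integrates over $\mathbb R$ to $g(v^+,y)-g(v^-,y)$. Summing over $e$ gives $D_{h_k}(\theta)\to I_\theta(1)$. The sequence $h_k$ was arbitrary, so $\lim_{\alpha\downarrow0}D_\alpha(\theta)=I_\theta(1)$.

**Step 3: derivatives of truncated losses.** Let $\chi$ be continuous and compactly supported in $r$. Let $G_\chi$ be the expected loss with $\chi g$ in place of $g$. Fix a direction $\eta$, and now take

$$F_k(y)=\mathbb 1_{Z_e}(y)\,\frac{\chi(r)}{\omega(y)}\Big[g(\nu^*(\theta+h_k\eta,r),y)-g(\nu^*(\theta,r),y)\Big].$$

These functions are uniformly bounded. By (2), they vanish unless $|\ell_e|=\operatorname{gap}(c)\le h_k\|M_r\eta\|_2$, and the right side is $O(h_k)$ on the support of $\chi$. So the bound in Lemma D.3 holds.

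Near an $e$-simple vector, the optimum is $v^+$ when $\langle e,c\rangle>0$ and $v^-$ when $\langle e,c\rangle<0$. For $x\notin\{0,-\langle a_e,\eta\rangle\}$, the limit of $F_k(y_k)$ is therefore

$$\frac{\chi(r)}{\omega(y)}\big[g(v^+,y)-g(v^-,y)\big]\Big(\mathbb 1\{x+\langle a_e,\eta\rangle>0\}-\mathbb 1\{x>0\}\Big).$$

The last factor integrates to $\langle a_e,\eta\rangle$. Summing over $e$ shows that the directional derivative of $G_\chi$ is $\langle I_\theta(\chi),\eta\rangle$.

**Step 4: removing the truncation.** Choose continuous, compactly supported functions $0\le\chi_i\uparrow1$. By Theorem 4.1, $G$ and all the $G_{\chi_i}$ are differentiable on a common set of full measure. At every regular point of this set, Steps 2 and 3 and dominated convergence give

$$\lim_{\alpha\downarrow0}D_\alpha(\theta)=\lim_{i\to\infty}\nabla G_{\chi_i}(\theta).\tag{4}$$

The subset on which (4) fails is Lebesgue measurable, because $D_\alpha(\theta)$ is jointly Borel in $(\alpha,\theta)$. By Step 1, its section at each $w$ is null. So (4) holds almost everywhere.

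It remains to identify the right side. Let $Q$ be a bounded box. The points of $Q$ within distance $h$ of a hyperplane have volume at most $C_Qh$, uniformly over hyperplanes. Put $R_i=G-G_{\chi_i}$ and $\bar g=H\|q\|_\infty$. By (2),

$$\int_Q|R_i(\theta+h\mathbf 1_j)-R_i(\theta)|\,d\theta\le2|\mathcal E|\,C_Q\,h\ \mathbb E[(1-\chi_i)\bar g].$$

Divide by $h$ and apply Fatou's lemma as $h\downarrow0$. This gives

$$\int_Q|\partial_jR_i|\le2|\mathcal E|\,C_Q\,\mathbb E[(1-\chi_i)\bar g],$$

which tends to zero as $i\to\infty$. So $\nabla G_{\chi_i}\to\nabla G$ in $L^1(Q)$, and the limit in (4) equals $\nabla G(\theta)$ almost everywhere. ∎
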